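# Induction on Unordered Sets: How Much of the Universal Distribution Is in Its Largest Terms?

Claude

*Autonomous unpublished manuscript*

Solomonoff's universal distribution for unordered sets is an infinite sum over hypotheses, and he proposed to approximate it by a few large terms. We will find how much of the sum such terms can hold. For samples of $n\ge2$ binary strings of length at most $L$, the worst-case share of the $t$ largest terms is
$$\min\{1,\ e^{-n}+\log(2t)/L\},$$
to within a factor polynomial in $n$ alone. In particular, the greatest excess of the best two-part code over the code given by the whole sum is $\min\{n\log e,\log L\}+O(\log n)$ bits. The loss can also change predictions. For every $t$ and all large $n$ we give a source, depending on $n$ and $t$ and having exponentially long strings, on which the whole sum rightly expects something new after $n$ examples. The $t$ largest terms give the same event a probability near zero.

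*Keywords: algorithmic probability, universal distribution, unordered sets, coding theorem, two-part codes, minimum message length, curve fitting*

## 1. INTRODUCTION

A universal distribution can be used in two ways. We can keep all of its hypotheses, or we can keep the few that best explain the data. For unordered sets of strings, Solomonoff [1, 2] gave a distribution and a convergence theorem for the first way. He recommended the second way in practice: one should search for finitely many terms whose total weight is large [1, Sections 4.2 and 4.4]. Keeping just one term gives the two-part codes of minimum message length and minimum description length [3, 4].

Suppose that the search succeeds perfectly, and we have the $t$ largest terms. How much of the sum do we have?

For a single string, the coding theorem shows that one term holds a constant fraction. We will show that this fails for samples of many strings, and that up to one nat per string can be lost. If the lengths of the strings are unrestricted, no number of terms fixed in advance reduces the worst-case loss by more than $O(\log n)$ bits.

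Section 2 states the main theorem and compares it with earlier work.

Section 3 gives two methods of collecting weight in a few terms.

Section 4 constructs curve fitting problems which show that these methods are optimal.

Section 5 shows the effect on prediction.

## 2. THE LARGEST TERMS

### 2.1. The question and its answer

Strings are binary, logarithms are to base 2, and $K$ is prefix complexity. A *semimeasure* is a nonnegative function with sum at most 1. It is *enumerable* if it can be computably approximated from below. A *table* is a semimeasure on strings with finite support and rational values, regarded as a finite object.

A *sample* is a list $D=(D_1,\dots,D_n)$ of strings, with repetitions allowed. We write $p^n(D)=\prod_i p(D_i)$. The universal distribution of [1, Equation (6)] is

$$P_M(D)=\sum_j\alpha_jP_j^n(D),\tag{1}$$

where $P_1,P_2,\dots$ is a standard enumeration of the enumerable semimeasures on strings and $\alpha_j=2^{-K(j)}$.

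One may prefer to count each semimeasure only once, keeping an index of least complexity and setting its other weights to zero. Our results hold under both conventions, because we use only two properties of the weights:

* $\alpha_j\le2^{-K(j)}$ for all $j$.
* Every table $\nu$ occurs in (1) with a weight $\alpha(\nu)\ge2^{-K(\nu)-O(1)}$.

Let $P_{M,t}(D)$ be the sum of the $t$ largest terms of (1). These terms are chosen after $D$ is known.

**Theorem 1.** *There is a constant $c$, depending only on the reference machine and the enumeration, with the following property. For integers $n\ge2$, $L\ge1$ and $t\ge1$, put*
$$\varphi=\min\Big\{1,\ e^{-n}+\frac{\log 2t}{L}\Big\}.$$

*(a) Every sample of $n$ strings of length at most $L$ satisfies*
$$P_{M,t}(D)\ge n^{-c}\varphi\,P_M(D).$$

*(b) There is a uniform distribution on a set of strings of length at most $L$ such that $n$ independent draws from it satisfy*
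$$P_{M,t}(D)\le n^{c}\varphi\,P_M(D)$$
*with probability at least $1-1/n$.*

The length of the best two-part code is $-\log P_{M,1}(D)$. Its greatest excess over $-\log P_M(D)$ is therefore

$$\max_D\ \log\frac{P_M(D)}{P_{M,1}(D)}=\min\{n\log e,\ \log L\}+O(\log n).\tag{2}$$

The error term does not depend on $L$.

Further terms help very slowly. With $L=\lceil e^n\rceil$, we may need $2^{e^n/n^{O(1)}}$ terms to obtain half of the sum. With $L$ unrestricted, the worst-case share is $e^{-n}$, up to a polynomial factor, whatever the value of $t$.

### 2.2. Earlier results

For sequential prediction, Gács [5] showed that the gap between the shortest program and the sum over all programs is unbounded. Day [6] obtained a lower bound of order $\log\log\Lambda$ for binary strings of length $\Lambda$. That problem is different from ours. For comparison, (2) with $L=\lceil e^n\rceil$ gives a gap of $\log\Lambda-O(\log\log\Lambda)$ on at most $\Lambda=nL$ bits of data.

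The closest work on several strings is by Milovanov [7], who builds on a lemma of Vereshchagin and Vitányi [8]. He considers a related sum, over finite sets of bounded complexity that contain the sample. He shows that it equals its largest term up to a factor polynomial in the number of strings, their length and the complexity bound. In our notation this is an accuracy of $O(\log nL)$ bits. For the sum (1), Equation (2) gives the exact coefficient of $\log L$, the point at which the dependence on $L$ ends, and a matching lower bound. We know of no earlier lower bound for this gap, or earlier estimate of its dependence on $t$.

The factor $n^n/n!$, which is about $e^n$, is known as the greatest discrepancy between exchangeability and independent sampling; see Vovk [9, Proposition 5]. Lemma 1 below uses the same calculation. The extremal example there is sampling without replacement. It cannot serve here, because (1) is itself a mixture of independent sources.

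We borrow three further ideas. Giving a randomly selected hypothesis a weight inversely proportional to its chance of selection resembles the functional representation of Li and El Gamal [10]. In that setting, where the component distributions are prescribed, a logarithmic overhead is known to be necessary [10, 11]. We remove the randomness by a potential function, as is done for online set cover [12]. Finally, the function $g$ of Section 4 is a tabulation hash of the kind used in [13, 14].

### 2.3. Notation for the proofs

We write $A\lesssim B$ if $A\le n^cB$, where $c$ depends only on the reference machine and the enumeration. Since $n\ge2$, this absorbs constant factors.

We use the coding theorem [15] in the following form. If $\gamma_a$ is a semimeasure on finite objects, enumerable uniformly in a parameter $a$, then
$$2^{-K(x)}\ge2^{-K(a)-O(1)}\gamma_a(x).$$
In particular, for semimeasures on tables,

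$$\alpha(\nu)\gtrsim\gamma_a(\nu)\qquad\text{whenever }K(a)=O(\log n).\tag{3}$$

## 3. COLLECTING WEIGHT IN A FEW TERMS

### 3.1. First method

The first method is to learn the sample by rote. If the string $x$ occurs $n_x$ times in $D$, let $\hat D$ be the table with $\hat D(x)=n_x/n$.

**Lemma 1.** *Every sample of $n$ strings satisfies $P_{M,1}(D)\gtrsim e^{-n}P_M(D)$.*

*Proof.* Let $\gamma_n(\nu)$ be the sum of $2^{-K(j)}P_j^n(D)$ over all $j$ and all samples of size $n$ with $\hat D=\nu$. This is a semimeasure, enumerable uniformly in $n$. Counting the rearrangements of $D$ gives
$$\gamma_n(\hat D)\,\hat D^n(D)\ \ge\ \frac{n!}{\prod_x n_x!}\,P_M(D)\,\frac{\prod_xn_x^{n_x}}{n^n}\ \ge\ \frac{n!}{n^n}P_M(D)\ \ge\ e^{-n}P_M(D).$$
Now apply (3). ∎

### 3.2. Second method

The second method watches the enumeration of (1) and gives large weights to a few of the hypotheses that appear. A hypothesis may go on changing after we have passed it over, so we first replace the hypotheses by tables. We also separate the different string lengths, in order to avoid paying for a description of $L$.

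Let $X_\sigma$ be the set of strings of length at most $2^\sigma$. The *scale* of a string or a sample is the least $\sigma\ge0$ such that it lies within $X_\sigma$.

**Lemma 2.** *There are weights $w_\sigma(\nu)$ on tables supported in $X_\sigma$, enumerable uniformly in $n$ and $\sigma$, such that $\sum_{\sigma,\nu}w_\sigma(\nu)\le1$ and*
$$P_M(D)\lesssim F_\sigma(D):=\sum_\nu w_\sigma(\nu)\nu^n(D)$$
*for every sample of size $n$ and scale $\sigma$.*

*Proof.* Enumerate $P_j$ as a sum of rational point masses. Split these where necessary, so that the running total takes the value of every multiple of $1/n$ that it passes.

Suppose that the total reaches $h/n$, where $0\le h<n$. Let $s$ be the table enumerated up to that moment. Let $r$ be the mass enumerated afterwards, stopping if the total reaches $(h+1)/n$. Then $r$ has total at most $1/n$. For the last such $h$ we have $P_j=s+r$.

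For each $j$, each such $h$, and each list of strings $y_1,\dots,y_k$ with $k\ge0$, give the table
$$\nu=\frac{ns+1_{y_1}+\dots+1_{y_k}}{n+k}\qquad\text{the weight}\qquad 2^{-K(j)}\frac{(en)^k}{k!}\,r(y_1)\cdots r(y_k).$$
Here $1_y$ is the unit mass at $y$, and weights given to the same table are added. The weights are enumerable. Their total is at most $ne^e<16n$.

Since $(1+k/n)^n\le e^k$,
$$\nu^n(D)\ge e^{-k}\prod_{i=1}^n\Big(s(D_i)+\frac1n\sum_{l=1}^k1_{y_l}(D_i)\Big).$$
Expand the product and keep the summands that use each index $l$ exactly once. Such a summand is specified by a set $I$ of $k$ positions and one of the $k!$ bijections from $I$ to $\{1,\dots,k\}$. Multiply by the weight, and sum over $y_1,\dots,y_k$ and over $k$. The result is
$$2^{-K(j)}\sum_{I}\ \prod_{i\in I}r(D_i)\prod_{i\notin I}s(D_i)=2^{-K(j)}(s+r)^n(D).$$
After division by $16n$, we therefore have an enumerable semimeasure $w$ on tables with
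$$P_M(D)\le16n\sum_\nu w(\nu)\nu^n(D).$$

To separate the scales, let $\theta$ be the mass that $\nu$ gives to strings of scale exactly $\sigma$. If $\theta>0$, form a table $\nu'$ by multiplying $\nu$ by $1-1/n$ on smaller scales, by $1-1/n+1/(n\theta)$ on scale $\sigma$, and by $0$ on larger scales. Add $\theta w(\nu)$ to $w_\sigma(\nu')$. For each $\nu$, the values of $\theta$ over all scales sum to at most 1, so the total weight is at most 1.

A sample of scale $\sigma$ contains a string of scale $\sigma$. Hence
$$\theta\,\nu'^n(D)\ge\frac1n\Big(1-\frac1n\Big)^{n-1}\nu^n(D)\ge\frac{\nu^n(D)}{en}.$$
When $\theta=0$ we have $\nu^n(D)=0$. It follows that $P_M(D)\le16en^2F_\sigma(D)$. ∎

The next lemma makes the selection. It grants weights of $J+1$ different sizes, spaced $b$ bits apart. A sample that is repeatedly missed builds up a debt, and a large enough debt pays for learning that sample by rote. This makes the cost independent of the number of possible samples.

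**Lemma 3.** *Let $X$ be a finite set of strings, and let $n\ge2$ and $b,J\ge1$ be integers. Let $w$ be an enumerable weight function on tables supported in $X$, with total $W\le1$. Put $F(D)=\sum_\nu w(\nu)\nu^n(D)$.*

*There is a weight function $\gamma$ on tables, enumerable uniformly in these data, with total at most $2n^2(J+2)W$ and with the following property. For every $D\in X^n$ with $F(D)>4\cdot2^{-Jb}$, some set of at most $2^{b-1}$ tables satisfies*
$$\sum_\nu\gamma(\nu)\nu^n(D)\ge F(D)/16.$$

*Proof.* Put $C=2n^2$. Enumerate $w$ in steps, each of which adds a rational amount $\varepsilon\le2^{-Jb}/(2C)$ to the weight of one table $\nu$. Let $F^-(D)$ be the part of $F(D)$ enumerated before the current step.

*The procedure.* An *account* is a pair $(D,\tau)$, where $D\in X^n$ and $\tau$ is a power of two in $[2^{-Jb},1]$. There are finitely many accounts. Each starts open, with credit 0 and debt 0. An open account is *active* at the step $(\varepsilon,\nu)$ if
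$$2\tau\le F^-(D)<4\tau\qquad\text{and}\qquad\nu^n(D)\ge\tau.$$
For each $D$, at most one account is active.

At this step we choose a grant $\beta\in\{0,1,2^{-b},\dots,2^{-Jb}\}$ and add it to $\gamma(\nu)$. For each active account put
$$\delta=\frac{C\varepsilon\,\nu^n(D)}{\tau}\le\frac12,\qquad x=\begin{cases}\beta\nu^n(D)/\tau&\text{if this number lies in }(2^{-b},1],\\0&\text{otherwise.}\end{cases}$$
Add $x$ to its credit, and replace its debt $d$ by

$$(1-x)\big((1+\delta)d+\delta\tau\big).\tag{4}$$

We choose $\beta$ to minimize the sum of $\beta$ and all the new debts. This is a finite rational computation.

Then we close every account whose credit is at least $1/2$, and cancel its debt. We also close every remaining account whose debt is at least $n^n\tau$, and transfer that debt to $\gamma(\hat D)$.

*The total weight.* Let $\Psi$ be the current total of $\gamma$ plus all outstanding debts. Closing accounts does not increase $\Psi$.

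Compare our choice of $\beta$ with a random choice, equal to $2^{-ib}$ with probability $C\varepsilon2^{ib}$ for $0\le i\le J$, and equal to 0 otherwise. These probabilities sum to at most 1. The expected grant is $C\varepsilon(J+1)$.

For an active account, $1\le\nu^n(D)/\tau\le2^{Jb}$. So exactly one value of $i$ makes $x$ nonzero, and the expected value of $x$ is $\delta$. The expected value of (4) is then at most $d+\delta\tau$. Summing over the active accounts,
$$\sum\delta\tau\le C\varepsilon\sum_D\nu^n(D)\le C\varepsilon.$$
The minimizing choice thus increases $\Psi$ by at most $C\varepsilon(J+2)$. This proves the bound on the total of $\gamma$.

*The required account closes.* Given $D$ as in the statement, take the power of two $\tau$ with $4\tau<F(D)\le8\tau$. Then $(D,\tau)$ is an account. Suppose that it stays open forever.

Each step adds at most $\tau/2$ to $F^-(D)$. So the finitely many steps with $2\tau\le F^-(D)<4\tau$ add at least $3\tau/2$ in all. Steps with $\nu^n(D)<\tau$ add at most $\tau W\le\tau$. Consequently $\sum\delta\ge C/2$ over the steps at which our account is active.

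Its credits sum to less than $1/2$, so $\prod(1-x)\ge1/2$. Induction on (4), followed by the inequality $1+\delta\ge2^\delta$, shows that its debt reaches
$$d\ \ge\ \tau\prod(1-x)\Big(\prod(1+\delta)-1\Big)\ \ge\ \frac\tau2\big(2^{n^2}-1\big)\ \ge\ n^n\tau.$$
The account would then be closed, a contradiction.

If it closes because of its debt, then $\gamma(\hat D)\hat D^n(D)\ge n^n\tau\cdot n^{-n}=\tau$, and one table suffices.

If it closes because of its credit, it has received at most $2^{b-1}$ nonzero credits, since each exceeds $2^{-b}$. The tables of those steps satisfy $\sum\gamma(\nu)\nu^n(D)\ge\tau/2\ge F(D)/16$. ∎

### 3.3. Proof of Theorem 1(a)

If $L/\log2t>e^n$, Lemma 1 gives the result. So assume $L/\log2t\le e^n$.

For an integer $\rho\ge0$, put $J=4n2^\rho$. For every $\sigma\ge\rho$, apply Lemma 3 to $w_\sigma$ with $b=2^{\sigma-\rho}$. Add the resulting weights over $\sigma$ and divide by $2n^2(J+2)$. This gives a semimeasure on tables, enumerable uniformly in $(n,\rho)$.

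Let $D$ have scale $\sigma$, so that $2^\sigma\le2L$. Take the least $\rho\ge0$ with $2^{\sigma-\rho}\le\log2t$. Then
$$\rho\le\sigma,\qquad2^{b-1}\le t,\qquad2^\rho\le\max\{1,\ 4L/\log2t\}.$$
In particular $2^{-\rho}\gtrsim\varphi$. Also $\rho=O(n)$, so $K(n,\rho)=O(\log n)$.

If $F_\sigma(D)>4\cdot2^{-4n2^\sigma}$, then (3) and Lemmas 2 and 3 give
$$P_{M,t}(D)\gtrsim2^{-\rho}F_\sigma(D)\gtrsim\varphi P_M(D).$$

Otherwise we use the uniform table on $X_\sigma$. Its complexity is at most $2^\sigma+O(1)$, and it gives $D$ probability at least $2^{-2n2^\sigma}$. Its term alone is therefore $\gtrsim F_\sigma(D)\gtrsim P_M(D)$. ∎

## 4. SOURCES THAT NEED MANY TERMS

What prevents one hypothesis from imitating a mixture? The logarithm of $p^n(D)$ is a sum, with one summand for each string. We will build a mixture whose log probability is very seldom near any such sum.

Throughout this section, $b\ge1$ is an integer and $R$ is a power of two with $1\le R\le2^{n^2}$. Put $N=n^3$ and $H=6n^5$. Let $q$ be the least power of two greater than $nH$. Construct the field $\mathbb F_q$ computably from $n$, and call its first $N$ elements *labels*. The letter $Z$ will denote a set of $n$ labels.

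### 4.1. A function that is seldom additive

For a semimeasure $\lambda$ on labels, put
$$\omega_\lambda(Z)=n!\prod_{z\in Z}\lambda(z).$$
When $\lambda$ is a probability distribution, this is the probability that $n$ independent draws give the set $Z$. By the inequality of arithmetic and geometric means,

$$\omega_\lambda(Z)\le\frac{n!}{n^n}\,\lambda(Z)^n,\qquad\text{where }\lambda(Z)=\sum_{z\in Z}\lambda(z).\tag{5}$$

Given an array $\ell:\mathbb F_q^2\to\{1,\dots,R\}$, define
$$\pi_Z(u)=\prod_{z\in Z}(u-z),\qquad g(Z)=\sum_{u\in\mathbb F_q}\ell\big(u,\pi_Z(u)\big).$$
The product is taken in the field and the sum in the integers.

**Lemma 4.** *An array $\ell$ with the following property can be computed from $n$ and $R$. Let $\lambda$ be any probability distribution on labels, $a$ any integer function on labels, and $a_0$ any integer. Then the sets $Z$ satisfying*
$$\omega_\lambda(Z)\le1/R\qquad\text{and}\qquad g(Z)=a_0+\sum_{z\in Z}a(z)$$
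*have total $\omega_\lambda$-weight at most $13n^5/R$.*

*Proof.* Round each $\lambda(z)$ down to a multiple of $1/(nNR)$. This increases no $\omega_\lambda(Z)$, and it lowers their total by at most $1-(1-1/(nR))^n\le1/R$. It is therefore enough to obtain the bound $2H/R$ for the rounded semimeasures, with equality replaced by congruence modulo $R$. The number of cases $(\lambda,a,a_0)$ is now at most
$$(nNR+1)^NR^{N+1}\le2^{5n^5}.$$

Choose the entries of $\ell$ independently and uniformly. For $Z\ne Z'$, the polynomials $\pi_Z$ and $\pi_{Z'}$ agree at fewer than $n$ points. Since $q>nH$, in any collection of at most $H$ distinct sets, each set uses an entry of $\ell$ that no other uses. So the residues $g(Z)\bmod R$ are uniform and $H$-wise independent.

Fix a case. Let $T$ be the total weight of the sets that have $\omega_\lambda(Z)\le1/R$ and satisfy the congruence. Expand $E\,T^H$ as a sum over lists $Z_1,\dots,Z_H$. Given the first $i$ sets, the choices of a new set contribute a factor of at most $1/R$ in all, by independence. The choices that repeat an earlier set contribute at most $i/R$. Hence
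$$E\,T^H\le H!\,R^{-H},\qquad\Pr(T>2H/R)\le2^{-H}.$$
As $H>5n^5$, some array works in all cases. Exhaustive search finds the first one. ∎

### 4.2. A curve fitting problem

Fix the array of Lemma 4. For $u,v\in\mathbb F_q$, let $V_{u,v}$ consist of the polynomials of degree at most $n$ whose value at $u$ is $v$ times their coefficient of degree $n$. This is one nontrivial linear condition, so $V_{u,v}$ has dimension $n$.

A *curve* $f$ is a list of $m=b\sum_{u,v}\ell(u,v)$ polynomials. For each $(u,v)$, a fixed block of $b\,\ell(u,v)$ places in the list is filled with members of $V_{u,v}$. There are $q^{nm}$ curves.

Let $Y$ be the set of pairs consisting of a label and a vector in $\mathbb F_q^m$. We write these pairs as strings of length

$$L_0=(m+1)\log q\lesssim bR.\tag{6}$$

The source $\mu_f$ chooses a label $z$ uniformly and emits $(z,f(z))$. Since $N>n$, different curves give different sources. Their average is
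$$B(D)=q^{-nm}\sum_f\mu_f^n(D).$$

Call $D\in Y^n$ *regular* if its labels are distinct and $B(D)>0$. Under $B$, a sample fails to be regular with probability at most $\binom n2/N\le1/(2n)$.

How many curves pass through a regular sample with label set $Z$? A polynomial of degree at most $n$ that vanishes on $Z$ is a scalar multiple of $\pi_Z$. Also, $\pi_Z\in V_{u,v}$ exactly when $\pi_Z(u)=v$. The curves that vanish on $Z$ thus form a space of dimension $b\,g(Z)$, and so

$$B(D)=N^{-n}q^{-nm}\,q^{\,b\,g(Z)}.\tag{7}$$

### 4.3. Proof of Theorem 1(b)

For a semimeasure $p$ with $p(Y)>0$, let $\lambda_p$ be the distribution of the label under $p(\cdot\mid Y)$. Say that $p$ is *diffuse* on a regular sample with label set $Z$ if $\omega_{\lambda_p}(Z)\le1/R$. By (5), this always holds when $R\le n^n/n!$. Larger values of $R$ will be used in Section 5. Semimeasures with $p(Y)=0$ contribute nothing on $Y^n$, and we ignore them.

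**Lemma 5.** *Let $p$ be any semimeasure with $p(Y)>0$, and let $y>0$. Let $G$ be the set of regular samples on which $p$ is diffuse and*
$$y<p^n(D)/B(D)\le2^by.$$
*Then $p^n(G)\le26n^6\,p(Y)/R$.*

*Proof.* Write $\lambda=\lambda_p$. Independently for each label $z$ with $\lambda(z)>0$, draw a string $x_z\in Y$ from $p$ conditioned on having label $z$. Let $D_Z=(x_z)_{z\in Z}$. Membership in $G$ does not depend on the order of the sample, so
$$p^n(G)=p(Y)^n\ E\sum_{Z:\,D_Z\in G}\omega_\lambda(Z),$$
where $Z$ ranges over sets in the support of $\lambda$.

Fix the strings $x_z$, and let $\psi(z)$ be the logarithm of $p(x_z)$ to base $q^b$. By (7), the condition $D_Z\in G$ confines $g(Z)-\sum_{z\in Z}\psi(z)$ to an interval of length at most 1 that does not depend on $Z$.

Put $a(z)=\lfloor\psi(z)\rfloor$ on the support of $\lambda$, and $a(z)=0$ elsewhere. The integer $g(Z)-\sum_{z\in Z}a(z)$ then has at most $n+2\le2n$ possible values. Apply Lemma 4 to each of them, and use $p(Y)^n\le p(Y)$. ∎

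The next lemma applies to any weighted list of hypotheses, computable or not.

**Lemma 6.** *Let $p_j$ be countably many semimeasures with weights $\alpha_j\ge0$, and suppose that*
$$\kappa=\sum_j\alpha_jp_j(Y)$$
*is positive and finite. Let $t\le2^b$. With $B$-probability at least $1-1/n$, the sample $D$ is regular, and any $t$ or fewer terms $\alpha_jp_j^n(D)$ with $p_j$ diffuse on $D$ sum to at most*
$$313\,n^9\kappa B(D)/R.$$

*Proof.* Put $r_j=\alpha_jp_j^n(D)/(\kappa B(D))$. Then $E_B\sum_jr_j\le1$. So all the $r_j$ are at most $4n$, except with probability at most $1/(4n)$.

Any $t$ ratios that are at most $1/(tR)$ sum to at most $1/R$.

The remaining range $(1/(tR),\,4n]$ can be covered by
$$\Big\lceil\frac{\log(4ntR)}b\Big\rceil\le n^2+n+3\le3n^2$$
intervals of the form $(y,2^by]$. Fix one such interval and an index $j$. Let $G$ be the event that $D$ is regular, $p_j$ is diffuse on $D$, and $r_j$ lies in the interval. Lemma 5 gives
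$$E_B(r_j1_G)=\frac{\alpha_jp_j^n(G)}\kappa\le\frac{26n^6}R\cdot\frac{\alpha_jp_j(Y)}\kappa.$$
Sum over $j$ and over the intervals. The expected total of all diffuse ratios in the remaining range is at most $78n^8/R$. By Markov's inequality, this total is at most $312n^9/R$, except with probability at most $1/(4n)$.

The two exceptional events and the irregular samples together have probability at most $1/n$. ∎

From now on $\kappa=\sum_j\alpha_jP_j(Y)$ refers to the list in (1).

**Lemma 7.** *$P_M(D)\gtrsim\kappa B(D)$ for all $D\in Y^n$, uniformly in $b$ and $R$.*

*Proof.* The function $l\mapsto\sum_j2^{-K(j)}P_j(\{0,1\}^l)$ is an enumerable semimeasure. Hence $\kappa\le2^{-K(L_0)+O(1)}$.

From $n$, $\log R$ and $L_0$ we can compute $\ell$, then $b$, and then the list of all curves. Since $\log R\le n^2$,
$$K(\mu_f)\le K(L_0)+nm\log q+O(\log n).$$
So $\alpha(\mu_f)\gtrsim\kappa q^{-nm}$. Sum the terms of (1) that belong to the distinct tables $\mu_f$. ∎

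We can now prove Theorem 1(b). Take $b=\lceil\log2t\rceil$. By (6), there is an absolute constant $c_0$ with $L_0\le n^{c_0}R\log2t$.

If $L<n^{c_0}\log2t$, then $\varphi\ge n^{-c_0}$, and any source will do. Otherwise let $R$ be the largest power of two not exceeding
$$\min\Big\{\frac{n^n}{n!},\ \frac L{n^{c_0}\log2t}\Big\}.$$
Then $1\le R\le2^{n^2}$ and $L_0\le L$. Every hypothesis is diffuse on every regular sample. By Lemmas 6 and 7 and Stirling's formula,
$$\frac{P_{M,t}(D)}{P_M(D)}\lesssim\frac1R\lesssim e^{-n}+\frac{\log2t}L$$
with $B$-probability at least $1-1/n$. The ratio is also at most 1. Since $B$ is an average of the distributions $\mu_f^n$, one of them gives this event probability at least $1-1/n$. ∎

Could the loss be avoided by designing the hypotheses for this particular problem? Take $t=b=1$, and take $R$ as large as possible with $R\le n^n/n!$. Any weights obeying Kraft's inequality have $\kappa\le1$. So Lemma 6 applies to every two-part code whose hypotheses treat the strings as independent and identically distributed. With $B$-probability at least $1-1/n$, its length exceeds $-\log B(D)$ by at least $n\log e-O(\log n)$ bits. This holds even if the designer knows $n$ and $B$.

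## 5. PREDICTION WITH THE LARGEST TERMS

### 5.1. Two predictions

A small part of a sum might still predict as the whole sum does. We will show that this can fail badly.

Following [1, Equations (7) and (11)], the probability that the next string lies in a set $A$ is
$$P_M(A\mid D)=\frac{\sum_j\alpha_jP_j^n(D)P_j(A)}{\sum_j\alpha_jP_j^n(D)}.$$
Define $P_{M,t}(A\mid D)$ by restricting both sums to the indices of the $t$ largest terms of (1). Ties may be broken in any way.

For the sources of Section 4, let $A_D$ be the set of pairs in $Y$ whose label has not occurred in $D$.

**Theorem 2.** *For all sufficiently large $n$ and every $t\ge1$, there is a source $\mu_f$, uniform on $n^3$ strings of length $\lesssim e^n\log2t$, such that a sample of size $n$ satisfies*
$$\mu_f(A_D)=1-\frac1{n^2},\qquad P_M(A_D\mid D)\ge1-O\Big(\frac{\log n}n\Big),\qquad P_{M,t}(A_D\mid D)\le O\Big(\frac{\log n}n\Big)$$
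*with probability at least $1-2/n$. The constants, and the threshold for $n$, do not depend on $t$.*

### 5.2. Proof of Theorem 2

By Lemmas 1 and 7 there is a constant $c_1>0$, independent of $b$ and $R$, such that for all $D\in Y^n$,

$$P_M(D)\ge n^{-c_1}\kappa B(D),\qquad P_{M,t}(D)\ge n^{-c_1}e^{-n}\kappa B(D).\tag{8}$$

Take $b=\lceil\log2t\rceil$, and let $R$ be the least power of two that is at least $n^{c_1+10}e^n$. For large $n$ we have $R\le2^{n^2}$. The bound on the length follows from (6), and the value of $\mu_f(A_D)$ is correct for every regular sample. Write $\lambda_j$ for $\lambda_{P_j}$, so that
$$P_j(A_D)=P_j(Y)\big(1-\lambda_j(Z)\big).$$

*The largest terms.* Suppose that the event of Lemma 6 occurs. By (8), the diffuse hypotheses hold a fraction at most $313/n$ of $P_{M,t}(D)$. For any other hypothesis with a nonzero term, (5) gives
$$\lambda_j(Z)^n>\frac{n^n}{n!\,R}\ge n^{-O(1)}.$$
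So $1-\lambda_j(Z)=O(\log n/n)$. Averaging gives the bound on $P_{M,t}(A_D\mid D)$.

*The whole sum.* Choose $\eta=O(\log n/n)$ such that $2e^{-\eta(n-1)/4}=n^{-c_1-2}$. For large $n$ we have $\eta<1$. Call $j$ *exceptional* for a regular sample if $P_j(Y)<1-\eta$ or $\lambda_j(Z)>\eta$. Let $G_j$ be the set of regular samples for which $j$ is exceptional. We claim that

$$P_j^n(G_j)\le n^{-c_1-2}P_j(Y).\tag{9}$$

If $P_j(Y)<1-\eta$, this follows from $P_j^n(G_j)\le(1-\eta)^{n-1}P_j(Y)$.

Otherwise, consider $n$ independent draws from $\lambda_j$, divided into groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Suppose that the labels are distinct and have total mass greater than $\eta$. Then the labels of one group have mass greater than $\eta/2$, and the other group avoids them all. This has probability at most
$$2(1-\eta/2)^{\lfloor n/2\rfloor}\le2e^{-\eta(n-1)/4}.$$
Multiplying by $P_j(Y)^n\le P_j(Y)$ proves (9).

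With $r_j$ as in Lemma 6, inequality (9) gives $E_B\sum_jr_j1_{G_j}\le n^{-c_1-2}$. So, except with probability at most $1/n$, the exceptional terms total at most $n^{-c_1-1}\kappa B(D)$. By (8), this is at most $P_M(D)/n$. Every other hypothesis gives $A_D$ probability at least $(1-\eta)^2$. Hence
$$P_M(A_D\mid D)\ge(1-1/n)(1-\eta)^2.$$

All three conclusions hold together with $B$-probability at least $1-2/n$. They therefore hold with at least that probability under some $\mu_f^n$. ∎

### 5.3. Relation to the convergence theorems

How do these results fit with the convergence of the universal distribution [1], and with that of prediction by a single best hypothesis [16]? Those theorems fix a source and let the sample grow. For a fixed computable source $\mu$, Markov's inequality gives $P_M(D)\le\mu^n(D)/\epsilon$ with probability at least $1-\epsilon$. The term of $\mu$ itself then holds a share of the sum that does not shrink with $n$. But this guarantee is exponentially small in the complexity of $\mu$. Our sources depend on $n$, and their natural descriptions have far more than $n$ bits.

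Theorem 1 gives the best guarantee that is independent of the complexity of the source, up to a factor polynomial in $n$. When the strings have length polynomial in $n$, a single term always gives a code within $O(\log n)$ bits of the whole sum. Part (a) asserts only that such terms exist, and it does not provide a way to recognize them. We have not determined the best exponent in the polynomial factor.
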